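\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[boxruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Reg}{{\cal R}}
\newcommand{\F}{{\cal F}}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\un}{\underline{n}}
\newcommand{\on}{\overline{n}}

\title{A Regret Formula for Thompson Sampling\\ with Any Number of Optimal and Near-Optimal Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the regret of Thompson Sampling as a joint function of the means $\mu_i$, the number of arms $N$ and the horizon $T$. Let $y>\max_i\mu_i$ and $n_1,\ldots,n_N$ solve
\[ n_i\,d(\mu_i,y)=\ln(eT/n_i),\qquad n_1+\cdots+n_N=T, \]
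where $d$ is the Bernoulli KL-divergence, and put $R^*=\sum_i\Delta_in_i$, where $\Delta_i$ is the gap of arm $i$. For all $T\ge N$ and all means bounded away from $1$, the expected regret is within a constant factor of $R^*$, from above and from below. It equals $(1+o(1))R^*$, uniformly over instances, when $N/T$ and the shares $n_i/T$ of the suboptimal arms tend to $0$. The Lai--Robbins constant and the worst-case rate are the two extremes of this formula. Between them, it quantifies the principle, used by Agrawal and Goyal, that extra optimal arms can only help. For example, with $A$ optimal arms the worst-case regret is $\Theta((N-A)\sqrt{T\ln N/N})$ once $T\ge N\ln(eN)$.
\end{abstract}

\section{Introduction}
In a multi-armed bandit problem, a learner chooses repeatedly among $N$ alternatives of unknown quality and sees only the outcome of the one it chose. Thompson Sampling (TS) \cite{Thompson} makes each choice by drawing a sample from the posterior of every arm's mean and following the largest sample. It came into wide use after experiments such as those of Chapelle and Li \cite{CL}.

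The frequentist theory of TS has two main strands. In the first, the instance is fixed and $T$ tends to infinity. The regret is then logarithmic \cite{AG12}, with the best possible constant \cite{KKM,AG13}. In the second, the instance is the worst one for the given horizon. Agrawal and Goyal \cite{AG13} bounded this regret by $O(\sqrt{NT\ln T})$, and Jin et al.\ \cite{Jin} improved the bound to $O(\sqrt{NT\ln N})$. Neither strand says what the regret is on a given instance at a given horizon.

What is missing is an account of how the arms affect one another. The analysis in \cite{AG13} compares each suboptimal arm with one optimal arm. Further optimal arms, and arms with small gaps, are set aside on the principle that additional optimal arms can only help. This principle does not say how much they help, and its justification in \cite[Appendix A]{AG12} is not exact. That argument deletes the rounds in which the new arm is played and treats the remaining rounds as a run on the old instance. But a new arm changes the odds between the old ones. Arms with posteriors $\Beta(1,1)$ and $\Beta(1,2)$ are played in the ratio $2:1$ on their own, and in the ratio $5:2$ beside a third arm with posterior $\Beta(1,1)$. (The theorems of \cite{AG13} are unaffected, since their main lemma does not need a unique optimal arm.)

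We show that, to first order, the arms interact through a single number. This number is a level $y$ \emph{above} the best mean, and TS plays each arm until its share of the plays matches its posterior probability of exceeding $y$. The result is a formula for the regret that covers ties, near-ties, arbitrarily small means, and a number of arms that grows with the horizon. We first fix the model and the algorithm.

\subsection{The multi-armed bandit problem}
There are $N\ge2$ arms. Each play of arm $i$ returns an independent Bernoulli reward with unknown mean $\mu_i$. For the analysis we order the arms so that $\mu_1\ge\mu_2\ge\cdots\ge\mu_N$, with ties allowed, and write $\Delta_i=\mu_1-\mu_i$. Let $i(t)$ be the arm played in round $t$, let $k_i(t)$ be the number of plays of arm $i$ before round $t$, and let $K_i=k_i(T+1)$. The regret at horizon $T$ is
\[ \Reg(T)=\sum_{t=1}^T\Delta_{i(t)}=\sum_i\Delta_iK_i . \]
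Rewards in $[0,1]$ reduce to this case: as in \cite{AG12}, replace a reward $r$ by a coin with bias $r$. We write $d(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$ and $x^+=\max(x,0)$.

\subsection{Thompson Sampling}
We study the algorithm of \cite{AG13} without modification. It starts from independent uniform priors and does not know $T$.

\begin{algorithm}[H]
\caption{Thompson Sampling with Beta posteriors}
Start with $S_i=F_i=0$ for all arms $i$.\\
\For{$t=1,2,\ldots$}{
Draw $\theta_i(t)\sim\Beta(S_i+1,F_i+1)$, independently over $i$.\\
Let $i(t)$ maximize $\theta_i(t)$, play it, and receive $r\in\{0,1\}$.\\
Add $r$ to $S_{i(t)}$ and $1-r$ to $F_{i(t)}$.}
\end{algorithm}

\subsection{Our results}
Throughout, $\eta\in(0,1/2]$ is fixed and \textbf{all means lie in $[0,1-\eta]$}. Constants may depend on $\eta$. Unless an instance is explicitly fixed, they do not depend on $N$, $T$ or the means.

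For $y\in(\mu_i,1)$, let $n_i(y)$ be the unique positive solution of
\begin{equation}\label{eq:n}
n_i(y)\,d(\mu_i,y)=\ln\frac{eT}{n_i(y)} .
\end{equation}
For $y\in(\mu_1,1)$, put $W(y)=\sum_in_i(y)$ and $R(y)=\sum_i\Delta_in_i(y)$. The function $W$ is continuous and strictly decreasing. It tends to $0$ as $y\uparrow1$, and $n_1(y)\to eT$ as $y\downarrow\mu_1$. So for each $s\in(0,e)$ there is a unique level $y(s)$ with $W(y(s))=sT$. Define
\[ y^*=y(1),\qquad n_i^*=n_i(y^*),\qquad R^*=R(y^*)=\sum_i\Delta_in_i^* . \]

\begin{theorem}\label{th:order}{\bf(Order of the regret)}
There is a constant $C$ such that, for every instance and every $T\ge N$,
\[ R^*/C\le\Ex[\Reg(T)]\le CR^* . \]
\end{theorem}

\begin{theorem}\label{th:sharp}{\bf(Leading constant)}
For every $\epsilon>0$ there is $\rho>0$ such that, for every instance and every $T\ge N/\rho$,
\[ \Ex\,|\Reg(T)-R^*|\;\le\;\sum_i\Delta_i\,\Ex|K_i-n_i^*|\;\le\;\epsilon R^*+T\sum_{i:\,n_i^*\ge\rho T}\Delta_i . \]
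\end{theorem}

At most $1/\rho$ arms enter the last sum. By \eqref{eq:n} and Fact~\ref{fact:kl}(i), each of them has $\Delta_i^2/(2\mu_1)\le\ln(e/\rho)/(\rho T)$. The last term is therefore $O_\epsilon(\sqrt{\mu_1T})$, and it vanishes when $T\Delta_{\min}^2/\mu_1$ is large, where $\Delta_{\min}$ is the smallest positive gap. Hence $\Reg(T)/R^*\to1$ in $L^1$ along \emph{any} sequence of instances and horizons for which $T/N\to\infty$ and either $T\Delta_{\min}^2/\mu_1\to\infty$ or $R^*/\sqrt{\mu_1T}\to\infty$.

Both theorems rest on a statement about individual arms, optimal or not.

\begin{theorem}\label{th:arms}{\bf(Plays of each arm)}
For every $\epsilon\in(0,1/2]$ there is $\rho>0$ with the following property. Let $\un_i=n_i(y(1-\epsilon))$ and $\on_i=n_i(y(1+\epsilon))$. If $N\le\rho T$ and $\on_i\le\rho T$, then
\[ \Ex(K_i-\on_i)^+\le\epsilon\,\on_i\qquad\text{and}\qquad\Ex(\un_i-K_i)^+\le\epsilon\,\un_i . \]
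\end{theorem}

Questions about optimal and near-optimal arms now become calculations with \eqref{eq:n}.

\begin{corollary}\label{cor:opt}{\bf(Extra optimal arms)}
\begin{enumerate}
\item[(a)] Add optimal arms to an instance, so that it has $N'\le T$ arms. Then $R^*$ does not increase, and the expected regret increases by at most a constant factor. For every $\epsilon>0$ there is $\rho>0$ such that this factor is at most $1+\epsilon$ if $N'\le\rho T$ and every suboptimal arm of the original instance has $n_i^*<\rho T$.
\item[(b)] Fix $\mu_1$ and the suboptimal arms. Let the number $A$ of optimal arms vary with $T$ so that $A\ln T/T\to c\in[0,\infty)$, and let $y_c\ge\mu_1$ solve $d(\mu_1,y_c)=c$. Then
\[ \frac{\Ex[\Reg(T)]}{\ln T}\longrightarrow\sum_{i:\,\Delta_i>0}\frac{\Delta_i}{d(\mu_i,y_c)} . \]
\item[(c)] For $1\le A<N$ and $T\ge N\ln(eN)$, the supremum of $\Ex[\Reg(T)]$ over instances with $A$ optimal arms is $\Theta\big((N-A)\sqrt{T\ln N/N}\big)$.
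\end{enumerate}
\end{corollary}

By (b), it takes on the order of $T/\ln T$ optimal arms to change the Lai--Robbins constant.

\begin{corollary}\label{cor:grid}{\bf(Many near-optimal arms)}
Fix $\mu,\beta\in(0,1)$, and let $N=\lfloor T^\beta\rfloor$ and $\mu_i=\mu(1-\frac{i-1}N)$. Then, as $T\to\infty$,
\[ \Ex[\Reg(T)]\sim2(1-\mu)\,N\ln N\,\ln(T/N). \]
\end{corollary}

In the simplest case the principle of \cite{AG12} holds exactly, by a separate argument.

\begin{proposition}\label{prop:pool}
Adding any number of optimal arms to a two-armed instance does not increase $\Ex[\Reg(T)]$, for any $T$.
\end{proposition}

We now compare these results with earlier work. For a fixed instance, Corollary~\ref{cor:opt}(b) with $c=0$ gives the constant of Lai and Robbins \cite{LR}, which TS is known to attain \cite{KKM,AG13}. Finer limit theorems for fixed instances appear in \cite{FG22,Han,Limit}. Corollary~\ref{cor:opt}(c) with $A=1$ gives the rate $\sqrt{NT\ln N}$ of the upper bound in \cite{Jin}, which is also the rate for TS with Gaussian priors \cite{AG17}. Diffusion limits describe a fixed number of arms with gaps of order $T^{-1/2}$ \cite{KW,FG21}. The allocation stays random there, and this is the regime that the last term of Theorem~\ref{th:sharp} sets aside. Han \cite{Han} shows for Gaussian TS that the allocation among a fixed number of tied optimal arms also stays random. Theorem~\ref{th:arms} shows that many ties remove this randomness: if all means are equal, $N\to\infty$ and $T/N\to\infty$, then $NK_i/T\to1$ in $L^1$.

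Bandits with $A$ optimal arms are studied in \cite{ZN,Ji,Minimax}. When $A$ is known, the minimax regret is $\Theta((N-A)\sqrt{T/(NA)})$ \cite{Minimax}, so TS exceeds it by a factor of order $\sqrt{A\ln N}$. Sukenik and Merlis \cite{SM} use simulations to question whether an extra optimal arm always reduces the number of suboptimal plays. Proposition~\ref{prop:pool} settles this for Algorithm~1 with one suboptimal arm.

The results closest in form to ours concern UCB. Kalvit and Zeevi \cite{KZ} and Han, Khamaru and Zhang \cite{HKZ} describe its allocation by equating the noiseless indices of all arms, and the idea of a common level comes from them. Equation \eqref{eq:n} has the same form as Lai's finite-horizon confidence bound \cite{Lai}. For UCB, a deterministic bonus dominates the estimation noise. TS has no such bonus, and an underestimated arm has a heavy-tailed wait for its next play. As far as we know, no earlier result gives even the order of the regret of TS uniformly over instances, horizons and numbers of arms.

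Our results have three limitations. First, the constants depend on $\eta$. This is unavoidable for our formula, because $R^*\to0$ as $\mu_1\to1$ with everything else fixed, while the regret does not. Second, the proof needs $\ln(T/n_i^*)$ to be large, so the convergence it gives is slow. Third, we do not prove the exact statement of Proposition~\ref{prop:pool} for more than two initial arms.

\section{Proofs}
This section proves the three theorems. The corollaries and Proposition~\ref{prop:pool} are proved in Appendix~\ref{app:cor}.

\paragraph{Proof Outline:} Fix a level $y$, and call a round \emph{low} if no sample exceeds $y$. Outside the low rounds, arm $i$ is played at most about $n_i(y)$ times (Lemma~\ref{lem:high}). Conversely, an arm with noticeably fewer than $n_i(y)$ plays allows only $o(T)$ low rounds (Lemmas~\ref{lem:wait} and~\ref{lem:typical}). If $W(y)<T$, the first statement forces many low rounds, and the second then bounds $K_i$ from below.

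If $W(y)>T$, we need the low rounds to be few compared with $n_i(y)$, which may be a tiny fraction of $T$. When $y-\mu_1$ is small relative to $\Delta_i$, we move the level just below $\mu_1$, where one optimal arm prevents low rounds (Lemma~\ref{lem:opt}). Otherwise no single arm can do so. But since $W(y)>T$, there are at all times many arms short of their $n_j(y)$ plays, and together they prevent low rounds. This is Lemma~\ref{lem:crowd}, the main new step.

\medskip
We write $F^B_{n,p}$ for the cdf of $\Bin(n,p)$. The Facts cited below are in Appendix~\ref{app:facts}.

\begin{definition}
Draw the rewards of all future plays of each arm in advance, and let $S_{i,n}$ be the sum of the first $n$ rewards of arm $i$. Put $G_{i,n}(y)=F^B_{n+1,y}(S_{i,n})$. Let $\F_t$ be generated by all these rewards and by the samples of rounds $1,\ldots,t$. In particular, $\F_0$ determines every $G_{i,n}(y)$.
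\end{definition}
Given $\F_{t-1}$, the samples $\theta_i(t)$ are independent, and $\theta_i(t)>y$ with probability $G_{i,k_i(t)}(y)$ (Fact~\ref{fact:beta}).

\begin{definition}
Round $t\le T$ is \emph{low} at level $y$ if $\max_j\theta_j(t)\le y$. Let $B(y)$ be the number of low rounds, and $B_{i,n}(y)$ the number of low rounds with $k_i(t)=n$. Let $H_i(y)$ be the number of rounds $t\le T$ with $i(t)=i$ and $\theta_i(t)>y$.
\end{definition}
At every level,
\begin{equation}\label{eq:split}
K_i\le H_i(y)+B(y),\qquad T=B(y)+\sum_jH_j(y).
\end{equation}

\begin{definition}
For $y\in(\mu_i,1)$, put $d_i(y)=d(\mu_i,y)$, $L_i(y)=n_i(y)d_i(y)=\ln(eT/n_i(y))$ and $b(y)=1+\ln\frac1{1-y}$. Arm $i$ is \emph{$\Lambda$-regular} at $y$ if $L_i(y)\ge\Lambda\,b(y)$. We omit the argument $y$ when it is clear.
\end{definition}
Suppose that $(n,L)$ and $(n',L')$ correspond to divergences $d\le d'$. Then \eqref{eq:n} gives
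\begin{equation}\label{eq:compare}
n'\le n\le(d'/d)\,n',\qquad L'-\ln(d'/d)\le L\le L' .
\end{equation}
So at any level above $\mu_1$ we have $n_1\ge\cdots\ge n_N$ and $L_1\le\cdots\le L_N$, and if arm $1$ is $\Lambda$-regular then so is every arm. By Fact~\ref{fact:kl}(iv),
\begin{equation}\label{eq:b}
d_i\le b\le(2+d_i)/\eta .
\end{equation}
In particular, a $\Lambda$-regular arm has both $L_i\ge\Lambda$ and $n_i\ge\Lambda$.

\begin{definition}
Let $0<\gamma\le1/10$. Arm $i$ is \emph{$\gamma$-typical} at $y$ if
\begin{equation}\label{eq:typical}
G_{i,n}(y)\ge e^{-(1-3\gamma)L_i}\Big(\frac{n+1}{n_i}\Big)^{\gamma}\qquad\text{for all integers }0\le n\le(1-6\gamma)n_i .
\end{equation}
This event depends only on the rewards of arm $i$.
\end{definition}
Since $\sum_{1\le l\le u}l^{-\gamma}\le2u^{1-\gamma}$, a $\gamma$-typical arm satisfies, for every $x>0$,
\begin{equation}\label{eq:sum}
\sum_{n\le(1-6\gamma)n_i,\ n+1\le xn_i}\frac1{G_{i,n}(y)}\le2n_i\,x^{1-\gamma}e^{(1-3\gamma)L_i}.
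\end{equation}

The first lemma is the argument of \cite[Lemma 1]{AG13}, with an arbitrary arm in the role of the optimal one.

\begin{lemma}\label{lem:wait}
For all $i$, $n$ and $y\in(0,1)$, $\quad\Ex[B_{i,n}(y)\mid\F_0]\le\dfrac{1-G_{i,n}(y)}{G_{i,n}(y)}$.
\end{lemma}
\begin{proof}
Write $G=G_{i,n}(y)$. Arm $i$ is played whenever its sample is the only one above $y$. So on the event $k_i(t)=n$, independence of the samples gives
\[ \Pr(i(t)=i\mid\F_{t-1})\ge\frac G{1-G}\Pr(t\text{ is low}\mid\F_{t-1}). \]
Sum over $t$, and use that at most one round has $k_i(t)=n$ and $i(t)=i$.
\end{proof}

\begin{lemma}\label{lem:high}
If $\Lambda\ge4$ and arm $i$ is $\Lambda$-regular at $y$, then $\Ex(H_i(y)-n_i(y))^+\le10\,n_i(y)/\sqrt\Lambda$.
\end{lemma}
\begin{proof}
The posterior tail is bounded by a likelihood ratio, whose logarithm is a random walk. Appendix~\ref{app:high} has the calculation.
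\end{proof}

\begin{lemma}\label{lem:typical}
For every $\gamma\in(0,1/10]$ and all $\Lambda$ large enough in terms of $\gamma$, an arm that is $\Lambda$-regular at $y$ is $\gamma$-typical at $y$ with probability at least $1-\gamma$.
\end{lemma}
\begin{proof}
We combine a lower bound on binomial tails with two maximal inequalities. See Appendix~\ref{app:typical}.
\end{proof}

\begin{lemma}\label{lem:crowd}
For all $\epsilon\in(0,1/2]$ and $\zeta>0$ there is $\Lambda$ such that the following holds. If $y>\mu_1$, $W(y)\ge(1+\epsilon)T$, and arm $1$ is $\Lambda$-regular at $y$, then $\Ex[B(y)]\le\zeta\,n_1(y)$.
\end{lemma}
\begin{proof}
Put $\gamma=\epsilon/15$ and $W=W(y)$, so that $T\le(1-10\gamma)W$. Give arm $j$ the weight $n_j$. All arms are $\Lambda$-regular. For large $\Lambda$, each of them therefore fails to be $\gamma$-typical with probability at most $\gamma$, independently of the others. Let $E$ be the event that the atypical arms weigh at most $2\gamma W$ in total. By Hoeffding's inequality and $\sum_jn_j^2\le n_1W$,
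\[ \Pr(\overline E)\le\exp(-2\gamma^2T/n_1). \]

In any round $t\le T$, the arms with $k_j(t)>(1-6\gamma)n_j$ weigh at most $T/(1-6\gamma)\le(1-4\gamma)W$. So on $E$, the typical arms with $k_j(t)\le(1-6\gamma)n_j$ weigh at least $2\gamma W$. Call such an arm \emph{young} in round $t$ if $k_j(t)+1\le n_je^{-2L_j}$, and \emph{mature} otherwise. These classes are determined by $\F_{t-1}$. On $E$, in every round, one of the two classes weighs at least $\gamma W$.

Suppose that the mature arms weigh at least $\gamma W$. By \eqref{eq:typical}, a mature arm $j$ has
\[ G_{j,k_j(t)}(y)\ge e^{-(1-\gamma)L_j}\ge\frac{n_j}{eT}\,e^{\gamma L_1}. \]
The conditional probability that round $t$ is low is then
\[ \prod_j\big(1-G_{j,k_j(t)}(y)\big)\le\exp\big(-\gamma e^{\gamma L_1-1}\big). \]

It remains to count the low rounds in which the young arms weigh at least $\gamma W$. Let $V_j$ be the number of low rounds in which arm $j$ is young. The count is at most $\frac1{\gamma W}\sum_jn_jV_j$. Lemma~\ref{lem:wait} and \eqref{eq:sum} with $x=e^{-2L_j}$ give
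\[ \Ex[V_j]\le2n_je^{-L_j}\le2n_1e^{-L_1}. \]

Adding the three contributions and using $T/n_1=e^{L_1-1}$, we obtain
\[ \frac{\Ex[B(y)]}{n_1}\le e^{L_1}\exp\big(-2\gamma^2e^{L_1-1}\big)+e^{L_1}\exp\big(-\gamma e^{\gamma L_1-1}\big)+\frac2\gamma e^{-L_1}. \]
The right side tends to $0$ as $L_1\to\infty$, and $L_1\ge\Lambda$.
\end{proof}

\begin{lemma}\label{lem:opt}
There is a constant $C$ such that, if $\mu_1/2\le z<\mu_1$ and $D=d(z,\mu_1)$, then
\[ \Ex[B(z)]\le\frac CD\ln\ln(TD+e^e). \]
\end{lemma}
\begin{proof}
This refines \cite[Lemma 4]{AG13}, which leads to a factor $\ln T$ in place of the double logarithm. The proof is in Appendix~\ref{app:opt}.
\end{proof}

\begin{lemma}\label{lem:level}
For every $\epsilon\in(0,1/2]$ there is $\Lambda$ such that the following hold whenever $y>\mu_1$ and arm $i$ is $\Lambda$-regular at $y$.
\begin{enumerate}
\item[(a)] If $W(y)\ge(1+\epsilon)T$, then $\Ex(K_i-n_i(y))^+\le\epsilon\,n_i(y)$.
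\item[(b)] If $W(y)\le(1-\epsilon)T$, then $\Ex(n_i(y)-K_i)^+\le\epsilon\,n_i(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\alpha=\epsilon\eta/64$ and $x=y-\mu_i$. In this proof, $o(1)$ denotes a quantity that tends to $0$ as $\Lambda\to\infty$, at a rate depending only on $\epsilon$ and $\eta$.

(a) Suppose first that $y-\mu_1\ge\alpha x$. Fact~\ref{fact:kl}(ii) gives $d_1(y)\ge\frac{\alpha^2}2d_i(y)$. By \eqref{eq:compare}, $n_1(y)\le2\alpha^{-2}n_i(y)$, and arm $1$ is $\Lambda/2$-regular at $y$ if $\Lambda$ is large. Lemma~\ref{lem:crowd} gives $\Ex[B(y)]=o(1)\,n_i(y)$. The claim follows from \eqref{eq:split} and Lemma~\ref{lem:high}.

Now suppose that $y-\mu_1<\alpha x$. Then $1-y\ge\eta/2$. Put $z=y-2\alpha x$, so that $z>\mu_i$, $z\ge\mu_1/2$ and $\mu_1-z>\alpha x$. Fact~\ref{fact:kl}(iii) gives $d_i(z)\ge(1-\epsilon/8)d_i(y)$. By \eqref{eq:compare}, $n_i(z)\le(1+\epsilon/4)n_i(y)$, and arm $i$ is $\Lambda/2$-regular at $z$. By Fact~\ref{fact:kl}(i), the divergence $D=d(z,\mu_1)$ satisfies
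\[ d_i(y)\ge D\ge\frac{\alpha^2x^2}{2y}\ge\frac{\alpha^2\eta}4\,d_i(y). \]
Write $L=L_i(y)$. Then $1/d_i(y)=n_i(y)/L$ and $Td_i(y)=Le^{L-1}$. Lemma~\ref{lem:opt} therefore gives
\[ \Ex[B(z)]\le\frac{4C}{\alpha^2\eta}\cdot\frac{\ln\ln(Le^{L-1}+e^e)}{L}\,n_i(y)=o(1)\,n_i(y). \]
By \eqref{eq:split} and Lemma~\ref{lem:high} at level $z$, $\Ex(K_i-n_i(y))^+\le(\epsilon/4+o(1))\,n_i(y)$.

(b) Put $\gamma=\epsilon/16$. Let $z=y$ if $y-\mu_1\ge\alpha x$, and $z=y+\alpha x$ otherwise. In the second case $1-z\ge\eta/2$, and Fact~\ref{fact:kl}(iii) gives $d_i(y)\ge(1-\gamma)d_i(z)$. So in both cases
\[ n_i(z)\ge(1-\gamma)n_i(y),\qquad z-\mu_1\ge\tfrac\alpha2(z-\mu_i),\qquad b(z)\le\big(1+\ln\tfrac2\eta\big)b(y). \]
By Fact~\ref{fact:kl}(ii) and \eqref{eq:compare}, $L_1(z)\ge L_i(y)-\ln(8/\alpha^2)$. For large $\Lambda$, all arms are thus $\Lambda'$-regular at $z$, where $\Lambda'=\Lambda/(2+2\ln\frac2\eta)$.

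Since $W(z)\le(1-\epsilon)T$, \eqref{eq:split} gives $B(z)\ge\epsilon T-\sum_j(H_j(z)-n_j(z))^+$. By Lemma~\ref{lem:high} and Markov's inequality,
\[ \Pr(B(z)<\epsilon T/2)\le\frac{20}{\epsilon\sqrt{\Lambda'}}=o(1). \]
Let $B'=\sum_{n\le(1-6\gamma)n_i(z)}B_{i,n}(z)$. If $K_i\le(1-6\gamma)n_i(z)$, then $B(z)=B'$. For large $\Lambda$ we have $6\gamma n_i(z)\ge1$, so \eqref{eq:sum} with $x=1$ covers every $n$ in this sum. On the event that arm $i$ is $\gamma$-typical at $z$, Lemma~\ref{lem:wait} then gives
\[ \Ex[B'\mid\F_0]\le2eT\,e^{-3\gamma L_i(z)}=o(1)\,T . \]
By Lemma~\ref{lem:typical} and Markov's inequality, $\Pr(B'\ge\epsilon T/2)\le\gamma+o(1)$. So with probability at least $1-\gamma-o(1)$ we have $K_i>(1-6\gamma)n_i(z)\ge(1-7\gamma)n_i(y)$. Hence $\Ex(n_i(y)-K_i)^+\le(8\gamma+o(1))\,n_i(y)$.
\end{proof}

An individual $n_i(y(s))$ can be very sensitive to $s$. The last lemma shows that the predicted regret is not.

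\begin{lemma}\label{lem:stable}
Let $\mu_1<y<y'<1$ and $W(y)\le3T/2$. Then
\[ R(y)\le\Big(\frac{W(y)}{W(y')}\Big)^3R(y'),\qquad\text{and}\qquad\frac{n_i(y)}{n_i(y')}\le\Big(\frac{n_j(y)}{n_j(y')}\Big)^3\quad\text{for } j\le i . \]
\end{lemma}
\begin{proof}
Let a dot denote the derivative with respect to the level, and put $h_i=\dot d_i/d_i$. By Fact~\ref{fact:kl}(v), $h_1\ge\cdots\ge h_N>0$. Differentiating \eqref{eq:n} gives $-\dot n_i/n_i=h_iL_i/(1+L_i)$. On $[y,y']$ we have $L_i\ge1-\ln\frac32>\frac12$, so
\[ h_i/3\le-\dot n_i/n_i\le h_i . \]
Integrating gives the second claim. The sequences $\Delta_i$ and $h_i$ are oppositely ordered, so Chebyshev's sum inequality with weights $n_i$ gives
\[ -\dot R\le\sum_i\Delta_in_ih_i\le\frac RW\sum_in_ih_i\le-3\,\frac RW\,\dot W . \]
Thus $R/W^3$ is nondecreasing on $[y,y']$.
\end{proof}

\paragraph{Proof of Theorem \ref{th:arms}}
Take $\Lambda$ from Lemma~\ref{lem:level}, and choose $\rho\le1/2$ so that $\frac2\eta\big(\frac1{\ln(e/\rho)}+\rho\big)\le\frac1\Lambda$. At any level $y>\mu_1$ we have $d_1=L_1/n_1\le L_i/n_1$. So \eqref{eq:b} for arm $1$ gives $b/L_i\le\frac1\eta(2/L_i+1/n_1)$. Hence
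\begin{equation}\label{eq:regular}
n_i(y)\le\rho T\ \text{ and }\ n_1(y)\ge\frac1{2\rho}\quad\Longrightarrow\quad\text{arm $i$ is $\Lambda$-regular at $y$.}
\end{equation}
At both levels $y(1\pm\epsilon)$ we have $n_1\ge T/(2N)\ge1/(2\rho)$ and $n_i\le\on_i\le\rho T$. Lemma~\ref{lem:level} gives the theorem. \qed

\paragraph{Proof of Theorem \ref{th:sharp}}
The first inequality is the triangle inequality. We may assume $\epsilon\le1/2$, and it suffices to prove the second with $22\epsilon$ in place of $\epsilon$. Let $\rho_0$ be the constant of Theorem~\ref{th:arms}, and put $\rho=\rho_0(\epsilon/2)^3$. We have $\un_i\le n_i^*\le\on_i$, and Lemma~\ref{lem:stable} gives
\[ \sum_i\Delta_i\on_i\le(1+\epsilon)^3R^*,\qquad\sum_i\Delta_i\un_i\ge(1-\epsilon)^3R^* . \]
The arms with $\on_i>\rho_0T$ form an initial segment $1,\ldots,h$, possibly empty. For $i>h$, Theorem~\ref{th:arms} gives $\Ex|K_i-n_i^*|\le(\on_i-\un_i)+2\epsilon\,\on_i$. These arms contribute at most
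\[ \big((1+\epsilon)^3-(1-\epsilon)^3+2\epsilon(1+\epsilon)^3\big)R^*\le14\epsilon R^* . \]

Now let $h\ge1$. If $n_h^*\ge\rho T$, then every $i\le h$ has $n_i^*\ge\rho T$, and the bound $|K_i-n_i^*|\le T$ gives the last term of the theorem.

Otherwise $\on_h/n_h^*>(2/\epsilon)^3$. By Lemma~\ref{lem:stable}, $n_j^*\le\frac\epsilon2\on_j$ for all $j\le h$, so $\sum_{j\le h}n_j^*\le\epsilon T$. It follows that $R^*\ge\Delta_h\sum_{j>h}n_j^*\ge\Delta_hT/2$, and that $\sum_{j>h}\un_j\ge(1-2\epsilon)T$. By Theorem~\ref{th:arms},
\[ \sum_{j\le h}\Ex[K_j]=T-\sum_{j>h}\Ex[K_j]\le T-(1-\epsilon)(1-2\epsilon)T\le3\epsilon T . \]
So the arms $j\le h$ contribute at most $4\epsilon T\Delta_h\le8\epsilon R^*$. \qed

\paragraph{Proof of Theorem \ref{th:order}}
First let $T\ge C_0N$, where $C_0$ is a large integer constant. Theorem~\ref{th:sharp} with $\epsilon=1$ gives the upper bound, because its last term is at most $R^*/\rho$.

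For the lower bound, take $\epsilon=1/2$ and the corresponding $\rho$ in \eqref{eq:regular}, and assume $C_0\ge\rho^{-2}$. Put $y=y(1/2)$. If $n_i(y)\le\rho T$, then \eqref{eq:regular} and Lemma~\ref{lem:level}(b) give $\Ex[K_i]\ge n_i(y)/2$. If not, choose $y'>y$ with $n_i(y')=\rho T$. Then $W(y')\le T/2$ and $n_1(y')\ge\rho T\ge1/\rho$, so the same two statements give $\Ex[K_i]\ge\rho T/2\ge\rho\,n_i(y)$. By Lemma~\ref{lem:stable},
\[ \Ex[\Reg(T)]\ge\rho R(y)\ge\rho R^*/8 . \]

Now let $N\le T<C_0N$. We show that $R^*$ and the regret are both of order $\Sigma=\sum_i\Delta_i$. At every horizon, Chebyshev's sum inequality gives $R^*\le\frac TN\Sigma$. At the level $y^*$ we have $L_1\ge1$ and $n_1^*\ge1$, so by \eqref{eq:b},
\[ n_i^*\ge\frac{L_1}b\ge\frac{\eta L_1}{2+L_1/n_1^*}\ge\frac\eta3 . \]
Thus $\eta\Sigma/3\le R^*\le C_0\Sigma$. By the case already proved, $\Ex[\Reg(T)]\le\Ex[\Reg(C_0N)]=O(\Sigma)$.

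Finally, by Fact~\ref{fact:beta} we may generate $\theta_j(t)$ as one of the order statistics of $k_j(t)+1$ uniform variables. Round $t$ uses $N+t-1$ uniforms in all. An arm that has never been played owns one of them, and it is played if that one is the largest. Hence
\[ \Pr(K_i=0)\le\prod_{t=1}^T\Big(1-\frac1{N+t-1}\Big)=\frac{N-1}{N+T-1}\le\frac12 , \]
and $\Ex[\Reg(T)]\ge\Sigma/2$. \qed

\appendix
\section{Some results used in the proofs}\label{app:facts}

\begin{fact}\label{fact:beta}
$\Beta(s+1,n-s+1)$ is the law of the $(s+1)$-th smallest of $n+1$ independent uniform variables on $[0,1]$. It therefore exceeds $y$ with probability $F^B_{n+1,y}(s)$. Moreover,
\[ (1-y)F^B_{n,y}(s)\le F^B_{n+1,y}(s)\le F^B_{n,y}(s). \]
\end{fact}

\begin{fact}[Zubkov and Serov \cite{ZS}]\label{fact:zs}
Let $\Phi$ be the standard normal cdf. For integers $1\le s<n$ and $y\in(0,1)$,
\[ F^B_{n,y}(s)\ge\Phi\big(\mathrm{sgn}(s-ny)\sqrt{2n\,d(s/n,y)}\big). \]
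Consequently, for all $n\ge1$ and $0\le s\le n$, we have $F^B_{n,y}(s)\ge1/2$ if $s\ge ny$. Also, for every $\gamma>0$ there is $c_\gamma\in(0,1/2)$, depending only on $\gamma$, such that
\[ F^B_{n,y}(s)\ge c_\gamma\,e^{-(1+\gamma)n\,d(s/n,y)} . \]
\end{fact}
The consequences use $\Phi(-\sqrt{2u})\ge c_\gamma e^{-(1+\gamma)u}$. The cases $s=0$ and $s=n$ are immediate.

In the next two facts, $S_n$ is the sum of the first $n$ terms of an i.i.d.\ Bernoulli sequence with mean $\mu\in[0,1)$.

\begin{fact}[Maximal Chernoff bound]\label{fact:max}
Let $Y_n=n\,d(S_n/n,\mu)$. For real $k,a>0$,
\[ \Pr(Y_n\ge a\text{ for some }n\in[k,2k])\le2e^{-a/2}. \]
\end{fact}
\begin{proof}
The case $\mu=0$ is trivial. Otherwise there are at most two points $q$ with $d(q,\mu)=a/(2k)$. On the event, $S_n/n$ lies at or beyond one of them for some $n\ge k$. The likelihood ratio of $q$ against $\mu$ is then at least $e^{n\,d(q,\mu)}\ge e^{a/2}$. This ratio is a nonnegative martingale with mean $1$, so Ville's inequality applies.
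\end{proof}

\begin{fact}\label{fact:walk}
Let $y\in(\mu,1)$, $d=d(\mu,y)$ and $b=b(y)$. Put $Z_n=S_n\ln\frac\mu y+(n-S_n)\ln\frac{1-\mu}{1-y}$, with $0\ln0=0$. Then
\[ F^B_{n,y}(S_n)\le e^{-Z_n},\qquad n\,d(S_n/n,y)=Z_n+Y_n . \]
The increments $\xi$ of $Z_n$ satisfy $\Ex\xi=d$, $\Ex\xi^2\le3bd$, and $\Ex e^{-s\xi}\le e^{-sd(1-2sb)}$ for $s\in[0,1]$.
\end{fact}
\begin{proof}
The first inequality holds because $e^{-Z_n}$ is the likelihood ratio of $y$ against $\mu$, and it increases with $S_n$. The identity and $\Ex\xi=d$ follow from the definition of $d$.

Let $\phi(u)=e^{-u}-1+u$. Since $\Ex e^{-\xi}\le1$, we have $\Ex\phi(\xi)\le d$. For $u\le0$, the power series gives $u^2\le2\phi(u)$ and $\phi(su)\le s^2\phi(u)$. For $0\le u\le b$, the inequality $e^{-u}\ge\frac{2-u}{2+u}$ gives $u^2\le(2+u)\phi(u)\le3b\,\phi(u)$, and also $\phi(su)\le s^2u^2/2$. As $\xi\le b$, we get $\Ex\xi^2\le3bd$ and
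\[ \Ex e^{-s\xi}=1-sd+\Ex\phi(s\xi)\le1-sd+2s^2bd. \qedhere \]
\end{proof}

\begin{fact}\label{fact:kl}
Let $0\le p<r<q<1$.
\begin{enumerate}
\item[(i)] $\frac{(q-p)^2}{2q}\le d(p,q)\le\frac{(q-p)^2}{q(1-q)}$.
\item[(ii)] $d(r,q)\ge\frac12\big(\frac{q-r}{q-p}\big)^2d(p,q)$.
\item[(iii)] $d(p,r)\ge\big(1-\frac2{1-q}\cdot\frac{q-r}{q-p}\big)d(p,q)$.
\item[(iv)] $(1-p)\ln\frac1{1-q}-\ln2\le d(p,q)\le\ln\frac1{1-q}$.
\item[(v)] $\partial_qd(p,q)/d(p,q)$ is nondecreasing in $p$.
\end{enumerate}
\end{fact}
\begin{proof}
We have $\partial_qd(p,q)=\frac{q-p}{q(1-q)}$. Integrating gives the lower bound in (i), and the upper bound follows from $\ln u\le u-1$. For (ii), Taylor's formula gives
\[ \frac{d(q-x,q)}{x^2}=\int_0^1\frac{1-s}{q-sx}\,ds+\int_0^1\frac{1-s}{1-q+sx}\,ds . \]
For $0<x\le q$, the first integral lies in $[\frac1{2q},\frac1q]$ and the second decreases in $x$. For (iii), convexity gives $d(p,r)\ge d(p,q)-(q-r)\partial_qd(p,q)$; now apply (i). Part (iv) holds because binary entropy is at most $\ln2$ and $d(p,q)\le d(0,q)$. Part (v) holds because $d(q-x,q)/x$ increases in $x$, by convexity.
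\end{proof}

\section{Proof of Lemma \ref{lem:high}}\label{app:high}
Drop the index $i$ and write $m=n_i(y)$, so that $L=md$ and $Te^{-L}\le m$. Regularity and \eqref{eq:b} give $1\le b/d\le m/\Lambda$. Put $\beta=\Lambda^{-1/2}\le1/2$, and let $Z_n$ be as in Fact~\ref{fact:walk}. The arm is played at most once at each count $n$, so
\[ H(y)\le\#\{n\ge0:Z_n<(1+\beta)L\}+\#\{t\le T:\theta(t)>y,\ Z_{k(t)}\ge(1+\beta)L\}. \]
By Facts~\ref{fact:beta} and~\ref{fact:walk}, $G_n(y)\le e^{-Z_n}$. So the second count has expectation at most $Te^{-(1+\beta)L}\le me^{-\beta\Lambda}$.

Put $m'=(1+4\beta)m$. The indices $n<m'$ contribute at most $m'+1$ to the first count. For $n\ge m'$, use Fact~\ref{fact:walk} with $s=\beta/(2b)$. Since $(1-\beta)(1+4\beta)\ge1+\beta$,
\[ \Pr(Z_n<(1+\beta)L)\le e^{s(1+\beta)L-s(1-\beta)nd}\le e^{-s(1-\beta)d\,(n-m')}. \]
These probabilities sum to at most $1+\frac{4b}{\beta d}$. Altogether,
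\[ \Ex(H(y)-m)^+\le m\Big(4\beta+\frac2\Lambda+\frac4{\beta\Lambda}+e^{-\beta\Lambda}\Big)\le\frac{10m}{\sqrt\Lambda}. \]
\qed

\section{Proof of Lemma \ref{lem:typical}}\label{app:typical}
We keep the notation of Appendix~\ref{app:high}. By Kolmogorov's inequality and Fact~\ref{fact:walk},
\[ \Pr\Big(\max_{n\le m}(Z_n-nd)\ge\gamma L\Big)\le\frac{3bdm}{\gamma^2L^2}\le\frac3{\gamma^2\Lambda}. \]
Applying Fact~\ref{fact:max} on the blocks $[m2^{-r-1},m2^{-r}]$, $r=0,1,\ldots$, gives
\[ \Pr\Big(Y_n\ge\frac\gamma2\Big(L+\ln\frac mn\Big)\text{ for some }1\le n\le m\Big)\le2e^{-\gamma\Lambda/4}\sum_{r\ge0}2^{-\gamma r/4}. \]
For large $\Lambda$ these two probabilities add up to at most $\gamma$. Suppose that neither event occurs. For $1\le n\le(1-6\gamma)m$ we then have
\[ n\,d(S_n/n,y)=Z_n+Y_n\le\Big(1-\frac{9\gamma}2\Big)L+\frac\gamma2\ln\frac mn . \]
By Facts~\ref{fact:beta} and~\ref{fact:zs}, and since $n\ge(n+1)/2$,
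\[ -\ln G_n(y)\le b+\ln\frac1{c_\gamma}+\Big(1-\frac{7\gamma}2\Big)L+\gamma\ln\frac m{n+1}. \]
This also holds for $n=0$, because $G_0(y)=1-y$ and $m\ge1$. For large $\Lambda$ we have $b+\ln(1/c_\gamma)\le\gamma L/2$, and \eqref{eq:typical} follows. \qed

\section{Proof of Lemma \ref{lem:opt}}\label{app:opt}
If $TD\le e^e$, the bound $B(z)\le T$ suffices. Otherwise put $\ell=\ln(TD)$ and $n_0=\lfloor1/(D\ell)\rfloor\le T$. Write $\mu=\mu_1$, $S_n=S_{1,n}$, $G_n=G_{1,n}(z)$ and $P_n=F^B_{n,z}(S_n)$. The constant $C$ may change from line to line. By Facts~\ref{fact:beta} and~\ref{fact:kl},
\begin{equation}\label{eq:basic}
G_n\ge\eta P_n,\qquad(\mu-z)^2/\mu\ge\eta D,\qquad D\le\ln(1/\eta).
\end{equation}
We have $B(z)=\sum_nB_{1,n}(z)$, and we apply Lemma~\ref{lem:wait} to each term. The term $n=0$ contributes at most $1/\eta\le C/D$.

\paragraph{For $1\le n\le n_0$:} Assume $n_0\ge1$. Let $E$ be the event that $Y_n<2\ln(eT/n)$ for all such $n$. (Restricting to an event of this kind is also the approach of \cite{Jin}.) Fact~\ref{fact:max} on the blocks $[n_02^{-r-1},n_02^{-r}]$ gives $\Pr(\overline E)\le2n_0/T$.

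On $E$ we have $P_n\ge c_1(n/(eT))^4$, where $c_1$ is the constant of Fact~\ref{fact:zs} for $\gamma=1$. Indeed, if $S_n\ge nz$ then $P_n\ge1/2$, and otherwise $n\,d(S_n/n,z)\le Y_n$.

Since $S_n$ stochastically dominates $\Bin(n,z)$, we have $\Pr(P_n\le p)\le p$ for all $p$. Hence $\Ex[P_n^{-1};P_n\ge p]\le1+\ln(1/p)$. Bounding the number of low rounds by $T$ on $\overline E$, we get
\[ \Ex\sum_{n=1}^{n_0}B_{1,n}(z)\le2n_0+C\sum_{n=1}^{n_0}\ln\frac{eT}n\le Cn_0\ln\frac{eT}{n_0}\le\frac{C\ln(eTD\ell)}{D\ell}\le\frac CD . \]

\paragraph{For $n>n_0$:} We show that, for every $n\ge1$,
\begin{equation}\label{eq:odds}
\Ex\Big[\frac{1-G_n}{G_n}\Big]\le C\Big(1+\frac1{nD}\Big)e^{-\eta nD/4}.
\end{equation}
Since $n_0+1>1/(D\ell)$, the sum of \eqref{eq:odds} over $n>n_0$ is at most $C(1+\ln\ell)/D$, which proves the lemma.

Put $\lambda=\ln\frac{\mu(1-z)}{z(1-\mu)}\ge\frac{\mu-z}\mu$. By \eqref{eq:basic} and $z\ge\mu/2$, we have $\lambda^2z(1-z)\ge\eta^2D/2$.

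Let $w\ge0$, and let $s$ be the largest nonnegative integer with $F^B_{n,z}(s)\le c_1e^{-w}$. If there is none, the probability in \eqref{eq:tail} below is $0$. By Fact~\ref{fact:zs}, $s<nz$ and $n\,d(s/n,z)\ge w/2$. So Fact~\ref{fact:kl}(i) gives $nz-s\ge\sqrt{nz(1-z)w/2}$. The likelihood ratio of $\mu$ against $z$ is $e^{-nD-\lambda(nz-S_n)}$. Changing measure on the event $S_n\le s$ gives
\begin{equation}\label{eq:tail}
\Pr(P_n\le c_1e^{-w})\le c_1e^{-w}\exp\Big(-nD-\frac\eta2\sqrt{nDw}\Big).
\end{equation}
Integrating this tail bound,
\[ \Ex[P_n^{-1};P_n\le c_1]\le e^{-nD}\Big(1+\int_0^\infty e^{-\frac\eta2\sqrt{nDw}}\,dw\Big)=e^{-nD}\Big(1+\frac8{\eta^2nD}\Big). \]

On the event $P_n>c_1$ we have $G_n\ge\eta c_1$, so it remains to bound $\Ex[1-G_n]$. Let $U\sim\Bin(n,z)$ be independent of $S_n$. Then
\[ \Ex[1-G_n]\le\Pr(U\ge S_n)\le\Ex e^{\lambda(U-S_n)/2}=\Big(\sqrt{z\mu}+\sqrt{(1-z)(1-\mu)}\Big)^{2n}\le e^{-n(\sqrt\mu-\sqrt z)^2}. \]
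Finally, $(\sqrt\mu-\sqrt z)^2\ge(\mu-z)^2/(4\mu)\ge\eta D/4$. This proves \eqref{eq:odds}. \qed

\section{Proofs of the corollaries and of Proposition \ref{prop:pool}}\label{app:cor}

\paragraph{Proof of Corollary \ref{cor:opt}}
(a) New optimal arms increase $W(y)$ at every level. So $y^*$ rises, and $n_i^*$ falls for each old arm. Now apply Theorems~\ref{th:order} and~\ref{th:sharp} to both instances.

(b) For fixed $y>\mu_j$, \eqref{eq:n} gives $n_j(y)\sim\ln T/d(\mu_j,y)$. So $W(y)/T\to c/d(\mu_1,y)$ for fixed $y>\mu_1$, and hence $y^*\to y_c$. By monotonicity in $y$, each suboptimal arm has $n_i^*\sim\ln T/d(\mu_i,y_c)=o(T)$. As $N/T\to0$, Theorem~\ref{th:sharp} applies.

(c) By Pinsker's inequality, $2\Delta_i^2\le d_i(y^*)$. So $\Delta_in_i^*\le g(n_i^*)$, where $g(n)=\sqrt{\frac n2\ln\frac{eT}n}$ is concave and increasing on $(0,T]$. The suboptimal arms have the smallest values of $n_i^*$, so these values average at most $T/N$. Therefore
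\[ R^*\le(N-A)\,g(T/N)=(N-A)\sqrt{\frac{T\ln(eN)}{2N}} . \]
For the lower bound take $\mu_1=1/2$, and give every suboptimal arm the gap $\Delta=\frac12\sqrt{N\ln(eN)/T}\le\frac12$. Since $n_1^*\ge T/N$, we have $d(1/2,y^*)\le4\Delta^2\le1$. So $y^*$ is bounded away from $1$ and $y^*-1/2=O(\Delta)$, which gives $d_N(y^*)=O(\Delta^2)$. Since $n_N^*\le T/N$, we have $L_N(y^*)\ge\ln(eN)$. Hence $n_N^*=\Omega(T/N)$ and $R^*=\Omega((N-A)\Delta T/N)$. Now apply Theorem~\ref{th:order}. \qed

\paragraph{Proof of Corollary \ref{cor:grid}}
Here constants may depend on $\mu$ and $\beta$, and we take $\eta\le1-\mu$. Put $\delta=y^*-\mu$, $\omega=\max(\delta,\mu/N)$ and $\kappa=\min(\beta,1-\beta)$.

At the level $y=\mu+T^{-a}$, for fixed $a\in(0,1/2)$, we have $n_i(y)=\Theta(\ln T/(T^{-a}+\Delta_i)^2)$. Summing gives $W(y)=T^{\max(2a,\,a+\beta)+o(1)}$. It follows that $\delta\le T^{-1/2+o(1)}$ if $\beta\le1/2$, and that $\delta=T^{\beta-1+o(1)}$ if $\beta>1/2$. In both cases $\omega=T^{-\kappa+o(1)}$.

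At $y^*$ we have $1\le L_i=O(\ln T)$ and $d_i=\Theta((\delta+\Delta_i)^2)$. So the arms with $\Delta_i\le\omega\ln T$ or $\Delta_i\ge1/\ln T$ contribute $O(N\ln T\ln\ln T)$ to $R^*$. Uniformly over the other arms,
\[ d_i\sim\frac{\Delta_i^2}{2\mu(1-\mu)},\qquad L_i=\ln(eTd_i)-\ln L_i=\ln(T\Delta_i^2)+O(\ln\ln T). \]
The gaps are spaced $\mu/N$ apart, so
\[ R^*\sim2(1-\mu)N\int_{\omega\ln T}^{1/\ln T}\frac{\ln(Tx^2)}x\,dx\sim2(1-\mu)N\,\kappa(1-\kappa)\ln^2T . \]
This is the claimed expression, because $\kappa(1-\kappa)=\beta(1-\beta)$. If $\beta<1/2$ then $T\Delta_{\min}^2\to\infty$, and if $\beta\ge1/2$ then $R^*/\sqrt T\to\infty$. In both cases Theorem~\ref{th:sharp} gives $\Ex[\Reg(T)]\sim R^*$. \qed

\paragraph{Proof of Proposition \ref{prop:pool}}
We may assume that one of the two arms is suboptimal. Let the enlarged instance have $A$ optimal arms. Run TS on both instances with two shared reward sequences: one for the successive plays of the suboptimal arm, and one for the successive plays of any optimal arm.

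Suppose that before some round both runs have played the suboptimal arm equally often. Its posterior is then the same in both. Let the optimal arms of the enlarged run have $k_j$ plays and $s_j$ successes. The optimal arm of the original run then has $k=\sum_jk_j$ plays and $s=\sum_js_j$ successes. By Fact~\ref{fact:beta}, the probability that all $A$ optimal samples of the enlarged run are at most $y$ is
\[ \prod_{j=1}^A\Pr\big(\Bin(k_j+1,y)\ge s_j+1\big)\le\Pr\big(\Bin(k+A,y)\ge s+A\big)\le\Pr\big(\Bin(k+1,y)\ge s+1\big). \]
The right side is the corresponding probability in the original run. So in such a round the enlarged run is no more likely to play the suboptimal arm, and we can couple the two choices so that it does so only if the original run does. The counts change by at most one per round. Hence the enlarged run never has more suboptimal plays than the original one. \qed

\end{document}
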